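# $f$-Differential Privacy Filters: No General Repair, and an Exact Integrated Guarantee for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical accounting computes the exact privacy profile $\delta(\varepsilon)$ of differentially private stochastic gradient descent (DP-SGD) under a fixed schedule. That computation is invalid when noise levels, sampling rates or individual sensitivities depend on earlier outputs. We show that it becomes exactly valid after one integration in $\varepsilon$. If the squared sensitivity-to-noise ratios along every path are weakly majorized by those of a reference schedule, then $\int_\varepsilon^\infty\delta(u)\,du$ is at most its value for the reference. This holds for every $\varepsilon$, sampling rate, noise level and horizon, with no error term. For a constant reference, the filter is a single counter with a per-step cap, and no valid filter accepts more under that cap. One Fast Fourier Transform (FFT) composition then gives a rigorous $(\varepsilon,\delta)$ guarantee. It loses a factor of about $e/2$ in $\delta$ where the profile is log-concave and steep. For noise bounded below, it loses a vanishing fraction of $\varepsilon$ in the tail, uniformly over sampling rates and run lengths. We also show that no such repair exists for arbitrary mechanisms: $T$ steps that pass the natural $f$-DP filter can violate $T-1$ independent copies of the entire budget by any factor.

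## 1 Introduction

The differential privacy (DP) guarantee of an iterative algorithm is assembled from the guarantees of its steps. When these are fixed in advance, the tensor product of $f$-DP gives the exact answer (Dong et al., 2022), and FFT accountants evaluate it quickly (Koskela et al., 2020; Gopi et al., 2021). Often they are not fixed in advance. An optimizer may adjust its noise or batch size during training, and the gradient norm of an individual datapoint always depends on the current model.

A privacy filter handles such fully adaptive composition by stopping before a budget is exceeded (Rogers et al., 2016). Rényi DP (RDP) has a valid filter, but converting its guarantee to $(\varepsilon,\delta)$-DP is lossy. Gaussian DP (GDP) has an exact filter, but gives no credit for subsampling. Tran et al. (2026) showed that the natural $f$-DP filter, which runs exact accounting along the realized path, is invalid even for subsampled Gaussian mechanisms. They proposed filters based on a central limit theorem instead. These underestimate the privacy loss at realistic sampling rates, which they left as an open challenge. We therefore ask:

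*Can exact fixed-schedule accounting certify a fully adaptive composition?*

**No repair for arbitrary mechanisms.** One might hope to pay for adaptivity with a constant number of copies of the budget. This is impossible. Over $T$ steps the natural filter trivially guarantees $T$ copies, and we show that $T-1$ copies can fail by an arbitrary factor. A repair must therefore use the structure of the mechanisms or of the budget.

**Exact validity after integration.** Tran et al. (2026, Theorem 3.2) note that an adaptive analyst can reach the worst case at any chosen point of the privacy curve, but need not reach it at other points. Our main theorem shows that, for subsampled Gaussian mechanisms, any excess at one $\varepsilon$ is paid back at larger $\varepsilon$. Let $\delta_K$ be the profile of $K$ steps with sampling rate $q$ and sensitivity-to-noise ratio $\mu$. Every fully adaptive composition at rate $q$ with $\mu_t\le\mu$ and $\sum_t\mu_t^2\le K\mu^2$, however many steps it takes, satisfies

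$$\int_\varepsilon^\infty\delta(u)\,du\;\le\;\int_\varepsilon^\infty\delta_K(u)\,du\qquad\text{for all }\varepsilon .$$

The stopping rule is that of the GDP filter, and the right side retains the full amplification by subsampling.

**Contributions.**

1. We show that $f_B^{\otimes T}$ is the best tensor-power guarantee for $T$ steps of the natural filter with a general budget $f_B$. (Theorem 3.1)
2. We give a filter for subsampled Gaussian mechanisms with adaptive noise, sensitivities and sampling rates, and determine its worst-case integrated profile exactly. It covers individual accounting and both adjacency directions. (Theorem 4.2, Proposition 4.4)
3. We convert this into an explicit $(\varepsilon,\delta)$ guarantee, bound its distance from fixed-schedule accounting, and separate it polynomially from every RDP conversion. (Theorems 4.5 and 4.6, Proposition 4.7)
4. We prove non-asymptotic guarantees, at all sampling rates, for both approximate filters of Tran et al. (Theorems 4.2 and 4.8)

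**Related work.** Feldman and Zrnic (2021) proved the RDP filter and used it for individual accounting. Whitehouse et al. (2023) extended it to approximate RDP, and Yu et al. (2023) applied individual RDP accounting to DP-SGD. The GDP filter is due to Koskela et al. (2023) and Smith and Thakurta (2022). Regehr et al. (2026) characterized when the natural filter is valid, bounded its failure for $(\varepsilon,\delta)$ budgets by polylogarithmic factors, and introduced residue filters. Their asymptotically tight filter concerns pure DP queries, and they name private machine learning as a further target. Our induction is the supermartingale argument of Koskela et al., or equivalently a residue argument, carried out in a weaker order. The new ingredients are the choice of order and the inequalities that hold in it. Taylor et al. (2026) study filters that also inspect realized outputs.

Comparing sums through integrated tails, at a constant cost in the final bound, is a classical method in probability. See Eaton (1970) for majorization, Utev (1985) for Poissonization, and Bentkus (2004) and Pinelis (2014) for bounded increments. We adapt it to products of likelihood ratios. Mohammady et al. (2026) use Schur-convexity across coordinates for the moments of the Laplace mechanism. Mironov et al. (2019) compare the two adjacency directions in RDP, and Räisä et al. (2024) study the benefit of large batches.

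## 2 Background

**Differential Privacy.** All pairs $(P,Q)$ below are mutually absolutely continuous. We represent a pair by its *ratio* $Z=dP/dQ$, a positive mean-one random variable under $Q$, and write $Z^*$ for the ratio of $(Q,P)$. The privacy loss is $L=\ln Z$, and the privacy profile is

$$\delta_Z(\varepsilon)=\mathbb E\,(Z-e^\varepsilon)_+=\mathbb E_P\,(1-e^{\varepsilon-L})_+,\qquad\varepsilon\in\mathbb R .$$

A mechanism is $(\varepsilon,\delta)$-DP if $\delta_Z(\varepsilon)\le\delta$ and $\delta_{Z^*}(\varepsilon)\le\delta$ for its output laws on every remove pair of datasets $S,S^-$. The two directions are related by

$$\delta_Z(-u)=1-e^{-u}+e^{-u}\delta_{Z^*}(u).\tag{1}$$

We write $Z\preceq Z'$ for the Blackwell order, $\delta_Z\le\delta_{Z'}$ on $\mathbb R$. It is equivalent to the convex order of the ratios, and to $f\ge f'$ for the trade-off functions (Dong et al., 2022; Zhu et al., 2022). It is preserved when both pairs are reversed. Tensor products of trade-off functions correspond to products of independent ratios. The factors in a product of ratios are independent unless they are steps of an adaptive transcript.

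The subsampled Gaussian pair with rate $q$ and *size* $a=\mu^2$ is $P=(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$. Its ratio is

$$W_{q,a}=1-q+q\Lambda_a,\qquad\ln\Lambda_a\sim\mathcal N(-a/2,a).$$

**Integrated Privacy Profiles.** Let $\varphi(z)=(z\ln z-z+1)\mathbf 1\{z>1\}$ and $\kappa(y)=(y-1+e^{-y})\mathbf 1\{y>0\}$. Note that $\varphi'(z)=(\ln z)_+$, so $\varphi$ is convex.

**Definition 2.1.** The integrated profile of $Z$ is

$$I_Z(\varepsilon)=\int_\varepsilon^\infty\delta_Z(u)\,du=e^\varepsilon\,\mathbb E\varphi(e^{-\varepsilon}Z)=\mathbb E_P\,\kappa(L-\varepsilon).$$

We write $Z\sqsubseteq Z'$ if $I_Z\le I_{Z'}$ on $\mathbb R$, that is, if $\mathbb E\varphi(zZ)\le\mathbb E\varphi(zZ')$ for all $z>0$.

This order lies between $f$-DP and RDP, and it composes:

- **(O1)** $Z\preceq Z'$ implies $Z\sqsubseteq Z'$.
- **(O2)** $Z\sqsubseteq Z'$ implies $ZR\sqsubseteq Z'R$ for an independent ratio $R$.
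- **(O3)** $Z\sqsubseteq Z'$ implies $\mathbb Eg(Z)\le\mathbb Eg(Z')$ for $g(z)=z^\alpha$ with $\alpha>1$, and for $g(z)=(z-\gamma)_+^3$ with $\gamma>0$.

Property (O1) is immediate, and (O2) follows by conditioning on $R$. For (O3), the function $\chi(u)=ug''(u)$ is nondecreasing, and $g(z)=\int_0^\infty u\,\varphi(z/u)\,d\chi(u)$. Indeed, both sides have the same second derivative and vanish to first order at zero.

**Fully Adaptive Composition.** Fix $S,S^-$ differing in a datapoint $X$, and condition on the analyst's own randomness. Step $t$ is a *$(q_t,a_t)$-step* if, given the earlier outputs, its conditional ratio is $\preceq W_{q_t,a_t}$. The parameters may be any measurable functions of $X$ and the earlier outputs. The horizon $T$ is finite and arbitrary. Refused steps have size zero.

A DP-SGD step with Poisson rate $q_t$, clipped contribution $g_t(X)$ and noise standard deviation $\nu_t$ has $a_t=\|g_t(X)\|^2/\nu_t^2$. This is because the sum of the other contributions has the same conditional law under $S$ and $S^-$, so adding it is post-processing. The same holds when every datapoint runs its own filter on its own gradient norms. Thus Section 4 applies to both global and individual filters.

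## 3 Natural $f$-DP Filter for Arbitrary Mechanisms

The natural filter with budget $f_B$ continues as long as the realized trade-off functions satisfy $f_1\otimes\dots\otimes f_t\ge f_B$. Each accepted step then has $f_t\ge f_B$, so standard composition makes $T$ steps $f_B^{\otimes T}$-DP. This argument charges the whole budget at every step, and yet its exponent cannot be lowered.

**Theorem 3.1.** *For every $T\ge2$, $M>1$ and $\varepsilon_0>0$, there are a symmetric $\varepsilon_0$-DP budget $f_B$ and a fully adaptive composition of at most $T$ symmetric, finitely supported steps such that:*

1. *every path passes the natural filter with budget $f_B$;*
2. *at some $\varepsilon>0$, the profile of the composition exceeds $M$ times that of $f_B^{\otimes(T-1)}$, and the same holds for the integrated profiles.*

Any filter that accepts all fixed schedules within $f_B$ also accepts this composition. Hence there is no universal $C$ for which such a filter can always guarantee $f_B^{\otimes C}$. The theorem is compatible with the upper bound of Regehr et al. (2026), which rescales a single point $(\varepsilon,\delta)$.

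In the construction (Appendix A), each step draws one random label for every later step, and the later step cancels that label's effect on the loss. All choices of labels then contribute to the same total loss. With only $T-1$ copies of the budget, two steps must share a copy, and the multiplicity of their label is lost.

## 4 Fully Adaptive Composition of Subsampled Gaussian Mechanisms

**Majorization Filter and Validity.** Fix a reference rate $q\in(0,1]$ and reference sizes $r_1\ge\dots\ge r_K>0$. The reference ratio is $R=\prod_iW_{q,r_i}$. For lists of nonnegative numbers padded with zeros, $c\prec_wr$ means that, for every $k$, the $k$ largest entries of $c$ sum to at most $r_1+\dots+r_k$.

**Definition 4.1 (Majorization Filter).** A $(q_t,a_t)$-step with $q_t\ge q$ incurs $\lfloor q_t/q\rfloor$ equal charges with total $(q_t/q)^2a_t$. A step with $q_t<q$ incurs the single charge $a_t$. The filter accepts a step if the list $c$ of all charges, including the new ones, satisfies $c\prec_wr$.

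For the *constant reference* $r_1=\dots=r_K=a$ and steps at rate $q$, the rule is

$$a_t\le a\quad\text{and}\quad\textstyle\sum_ta_t\le Ka.\tag{2}$$

**Theorem 4.2.** *Let $Z$ be the ratio of the transcript of any fully adaptive composition under the majorization filter. Then*

$$I_Z(\varepsilon)\le I_R(\varepsilon)\quad\text{and}\quad I_{Z^*}(\varepsilon)\le I_R(\varepsilon)\qquad\text{for all }\varepsilon\in\mathbb R .$$

The reference schedule is itself accepted, so $I_R$ is the exact worst case. The proof (Appendix B) rests on three comparisons.

**Lemma 4.3.** *Let $q\in(0,1]$.*

1. *(Balancing) If $a\ge a'\ge b'\ge b\ge0$ and $a'+b'=a+b$, then $W_{q,a'}W_{q,b'}\sqsubseteq W_{q,a}W_{q,b}$.*
2. *(Rates) If $q\le q'\le1$, $n$ is an integer with $1\le n\le q'/q$, and $c=(q'/q)^2a/n$, then $W_{q',a}\sqsubseteq\prod_{i=1}^nW^{(i)}_{q,c}$.*
3. *(Direction) $W_{q,a}^*\sqsubseteq W_{q,a}$.*

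The first part is the central one. It says that the integrated profile of DP-SGD is Schur-convex in the sizes. For example, the two continuations in the counterexample of Tran et al. have sizes $(4,4)$ and $(100,0.01)$. Their profiles cross, but $(4,4)\prec_w(100,0.01)$, so their integrated profiles are ordered.

**Optimality.** For a constant reference, the counter cannot be relaxed and the integration cannot be removed.

**Proposition 4.4.** *Take the constant reference, and steps with rate $q$ and size at most $a$.*

1. *A fixed schedule satisfies $\prod_tW_{q,a_t}\sqsubseteq R$ if and only if $\sum_ta_t\le Ka$.*
2. *If $q<1$ and $K\ge2$, then for each $\varepsilon\ge0$ some composition obeying (2) has $\delta_Z(\varepsilon)>\delta_R(\varepsilon)$.*

By part 1, rule (2) is exactly the natural filter for integrated profiles on this family, and Theorem 4.2 says that this natural filter is valid. By (O1), rule (2) accepts every sequence accepted by the natural $f$-DP filter with budget $R$, and every sequence accepted by a valid filter with that budget.

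**Conversion to $(\varepsilon,\delta)$-DP.** Put $h(l)=\ln\frac{e^l-1}{l}$ and

$$\bar\delta(\varepsilon)=\inf_{l>0}\frac{I_R(\varepsilon-h(l))}{l}.$$

This is computed from the same privacy loss distribution as $\delta_R$, with $\kappa(y)$ in place of $(1-e^{-y})_+$. It is needed only once, before training, and serves all datapoints with the same reference.

**Theorem 4.5.** *The output of the majorization filter is $(\varepsilon,\bar\delta(\varepsilon))$-DP for every $\varepsilon\ge0$. Moreover:*

1. *If $\lambda>0$ and $\delta_R(u)\le Ae^{-\lambda(u-\varepsilon)}$ for all $u\ge\varepsilon-h(2/\lambda)$, then $\bar\delta(\varepsilon)\le\frac e2\,e^{1/(6\lambda)}A$.*
2. *For every $\alpha>1$, we have $\bar\delta(\varepsilon)\le\frac1\alpha\left(1-\frac1\alpha\right)^{\alpha-1}e^{-(\alpha-1)\varepsilon}\,\mathbb ER^\alpha$.*

Let $\lambda=-(\ln\delta_R)'(\varepsilon)$. If $\ln\delta_R$ is concave on the range in part 1, one can take $A=\delta_R(\varepsilon)$. The loss relative to fixed-schedule accounting is then a factor below $1.48$ when $\lambda\ge2$. Part 2 is the standard RDP conversion (Canonne et al., 2020), so our bound is at least as good at every order. Replacing $I_R(0)$ by its upper bound, the Kullback–Leibler divergence, recovers the order-one conversion of Tran et al. (2026, Theorem G.1).

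Subsampled profiles need not be log-concave. The next result requires no condition on their shape, and no Gaussian limit.

**Theorem 4.6.** *For all $a_0,\eta>0$ there is $c>0$ with the following property. For every constant reference with $q\in(0,1]$, $a\le a_0$ and $K\ge1$,*

$$\delta_R(\varepsilon)\le c\,\min\{1,q\sqrt{Ka}\}\quad\Longrightarrow\quad\bar\delta\big((1+\eta)\varepsilon\big)\le\delta_R(\varepsilon).$$

Rényi accounting can be much less accurate, whatever conversion is used.

**Proposition 4.7.** *Fix $K$ and $a$ in the constant reference, let $q\to0$, and set $\delta=aq^{3/2}/10$. Theorem 4.5 certifies $(\varepsilon,\delta)$-DP with $\varepsilon\le q^{1-o(1)}$. Any guarantee deduced only from the RDP curve of the reference has $\varepsilon>\sqrt q/2$.*

The proofs of these three results are in Appendix C.

**Application: The Approximate GDP Filters.** Algorithms 2 and 3 of Tran et al. keep $a_t\le a$ and use one of two counters. The first, intended for $q\approx1$, enforces $\sum_tq_t^2a_t\le2B$. At any fixed rate $q$, Theorem 4.2 applies to it with the constant reference and $K=\lceil2B/(q^2a)\rceil$. For varying rates $q_t\ge q$, replace $a$ by an upper bound on the charges.

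The second, intended for $q\ll1$, enforces $\sum_tq_t^2(e^{a_t}-1)\le2B$ with $q_t\le q$. It is more permissive than (2) for small steps, and it gives credit for lowering the rate. It also satisfies an exact comparison, with a higher-order test function and a random number of reference steps.

**Theorem 4.8.** *Suppose that $q_t\le q$, $a_t\le a$ and $\sum_tq_t^2(e^{a_t}-1)\le kq^2(e^a-1)$ on every path, for a real $k>0$. Let $R_k$ be the product of a $\mathrm{Poisson}(k)$ number of independent copies of $W_{q,a}$. Then*

$$\mathbb E(Z-\gamma)_+^3\le\mathbb E(R_k-\gamma)_+^3\qquad\text{for all }\gamma>0,$$

*and likewise for $Z^*$. Hence the composition is $(\varepsilon,\delta)$-DP with*

$$\delta=\inf_{0<\gamma<e^\varepsilon}\frac{4\,\mathbb E(R_k-\gamma)_+^3}{27\,(e^\varepsilon-\gamma)^2}.$$

If $\hat p$ is the Fourier transform of the one-step privacy loss distribution, that of $R_k$ is $\exp(k(\hat p-1))$. This bound is therefore also accessible to FFT accounting. The proof is in Appendix D.

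## 5 Discussion and Conclusions

For arbitrary mechanisms, full adaptivity can cost one copy of the budget per step. For subsampled Gaussian mechanisms under the majorization filter, it costs nothing in the integrated profile. Fixed-schedule numerical accounting can therefore certify adaptive and individually filtered DP-SGD at any sampling rate.

Exactness concerns the integrated profile, and Proposition 4.4 shows that some loss in $\delta$ is unavoidable for this filter. We do not claim that our conversion achieves the smallest such loss. The reference must be chosen in advance, and we treat only Poisson sampling with add/remove adjacency. The violation in Theorem 3.1 occurs at extremely small $\delta$, and it is open how many copies of a budget suffice above a prescribed level of $\delta$.

## Appendix A. Proof of Theorem 3.1

Fix an integer $N>2MT^T$ and let $E=\binom T2$. We use nonnegative integer vectors with unit vectors $e_t$ for $1\le t\le T$ and $e_{st}$ for $s<t$. We identify a vector with the integer whose digits in base $2NT+1$ are its coordinates. The loss unit $\omega>0$ is fixed below. All asymptotics are as $x\downarrow0$, with the other parameters fixed.

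**Step 1: The composition.** Step $t$ outputs either a null symbol, or a sign together with labels $i_{tu}\in\{1,\dots,N\}$ for all $u>t$. Given the earlier labels, put

$$v_t=e_t+\sum_{u>t}i_{tu}e_{tu}+\sum_{s<t}(N-i_{st})e_{st}.$$

For each choice of new labels, the plus outcome has probability $x^{v_t}$ under $P$ and $e^{-\omega v_t}x^{v_t}$ under $Q$. For the minus outcome these are exchanged. The null symbol takes the remaining mass. Thus the step is symmetric, with loss $\pm\omega v_t$ or $0$. The analyst continues only after a plus outcome.

**Step 2: The budget.** Fix an array $i=(i_{st})$. Its path product runs the $T$ steps independently, with the offsets $N-i_{st}$ frozen and with fresh labels $j_{tu}$. Suppose that the steps in a set $J$ return plus and the others return null. The total of their vectors has $t$-digit $\mathbf 1\{t\in J\}$ and $st$-digit

$$j_{st}\mathbf 1\{s\in J\}+(N-i_{st})\mathbf 1\{t\in J\}.\tag{A.1}$$

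For fixed $i$, this total determines $J$ and the labels returned by the steps in $J$. Let $D$ be the set of all totals, over all $i$, $J$ and $j$.

An outcome with loss $\omega k$ that contains a minus sign has $P$-probability at most $x^{k+2}$. Hence every path product satisfies

$$P(L=\omega k)\le\mathbf 1\{k\in D\}\,x^k+O(x^{k+2}),\qquad1\le k\le\max D,$$

and has no larger loss. Define the budget as the symmetric pair with

$$P(L=\omega k)=(\mathbf 1\{k\in D\}+x)\,x^k,\qquad P(L=-\omega k)=e^{-\omega k}P(L=\omega k)$$

for $1\le k\le\max D$, and with the remaining mass at loss zero. With $\omega=\varepsilon_0/\max D$, it is $\varepsilon_0$-DP.

For small $x$, the budget has at least as much mass at each positive loss as any path product. Its profile is therefore at least as large for $\varepsilon\ge0$, and for all $\varepsilon$ by symmetry and (1). Every realized sequence of steps is a prefix of such a path, so the filter never halts.

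**Step 3: Counting.** Let $m=\sum_te_t+N\sum_{s<t}e_{st}$. In the adaptive run, each of the $N^E$ all-plus transcripts has total $m$. So $P(L=\omega m)\ge N^Ex^m$.

For $T-1$ copies of the budget, $P(L=\omega m)=nx^m+O(x^{m+1})$ and $P(L>\omega m)=O(x^{m+1})$. Here $n$ counts the ordered $(T-1)$-tuples from $D$ with sum $m$.

Such a sum has no carries. Hence each $t$ lies in the set $J$ of exactly one summand, which gives at most $T^T$ assignments. Fix an assignment. By (A.1), the $st$-digit vanishes in every summand containing neither $s$ nor $t$. If $s$ and $t$ lie in different summands, the $st$-digits can be chosen in at most $N$ ways. If they lie in the same summand, the digits are forced. Some two steps share a summand, so $n\le T^TN^{E-1}$.

At $\varepsilon=\omega(m-1)$, the adaptive profile is at least $(1-e^{-\omega})N^Ex^m$. The profile of $T-1$ copies is $(1-e^{-\omega})nx^m+O(x^{m+1})$. The ratio exceeds $M$ for small $x$. For the integrated profiles, replace $1-e^{-\omega}$ by $\kappa(\omega)$. ∎

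## Appendix B. Proofs for the Majorization Filter

### B.1 Proof of Lemma 4.3

Let $g$ have a locally Lipschitz derivative, with $g,g',g''$ of polynomial growth. Differentiating the Gaussian density and integrating by parts gives

$$\frac{d}{da}\,\mathbb Eg(\Lambda_a)=\tfrac12\,\mathbb E\big[\Lambda_a^2\,g''(\Lambda_a)\big],\qquad a>0.\tag{B.1}$$

**Balancing.** Fix $z>0$. Put $w(x)=1-q+qe^x$ and $\pi(x)=qe^x/w(x)$. Let $A\sim\mathcal N(-a/2,a)$ and $B\sim\mathcal N(-b/2,b)$ be independent, and set

$$Y=z\,w(A)\,w(B),\qquad F(a,b)=\mathbb E\varphi(Y).$$

The function $F$ is continuous on $[0,\infty)^2$ and smooth in the interior. It suffices to show that $\partial_aF\ge\partial_bF$ when $a\ge b>0$.

Since $\varphi''(y)=\mathbf 1\{y>1\}/y$, formula (B.1) gives $\partial_aF=\frac12\mathbb E[\mathbf 1\{Y>1\}\,Y\pi(A)^2]$, and similarly for $b$. Also $Y(\pi(A)-\pi(B))=zq(1-q)(e^A-e^B)$. Therefore

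$$\partial_aF-\partial_bF=\tfrac12\,zq(1-q)\,\mathbb E\big[(e^A-e^B)\,\psi(A,B)\big],$$

where $\psi(x,y)=\mathbf 1\{zw(x)w(y)>1\}\,(\pi(x)+\pi(y))$. The function $\psi$ is bounded, symmetric and nondecreasing in each argument.

The density of $(A,B)$ is proportional to $\exp\big(-\frac{x^2}{2a}-\frac{y^2}{2b}-\frac{x+y}2\big)$. So the last expectation is a positive multiple of

$$\mathbb E\big[\sinh(\Delta/2)\,\psi(U,V)\big],\qquad\Delta=U-V,$$

with independent $U\sim\mathcal N(0,a)$ and $V\sim\mathcal N(0,b)$.

Let $\theta=a/(a+b)\ge\frac12$ and $G=(1-\theta)U+\theta V$. Then $G$ is independent of the symmetric variable $\Delta$, and $(U,V)=(G+\theta\Delta,\ G-(1-\theta)\Delta)$. Pair the value $\Delta=d>0$ with $\Delta=-d$, and use the symmetry of $\psi$. Their joint contribution is $\sinh(d/2)$ times

$$\psi\big(G+\theta d,\ G-(1-\theta)d\big)-\psi\big(G+(1-\theta)d,\ G-\theta d\big).$$

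Each argument of the first term exceeds the corresponding argument of the second by $(2\theta-1)d\ge0$. The difference is therefore nonnegative.

**Rates.** Assume $a>0$. Sum the outputs of the $n$ steps and divide by $\sqrt n$. The result is a standard normal $G$ under $Q$, and $M'+G$ under $P$, where $M'=\sqrt{c/n}\cdot\mathrm{Bin}(n,q)$. By post-processing, its ratio $Z'$ satisfies $Z'\preceq\prod_iW^{(i)}_{q,c}$.

The ratio $Z=W_{q',a}$ arises in the same way from the shift $M=\sqrt a\cdot\mathrm{Bern}(q')$. View $Z$ and $Z'$ as functions of the same $G$. Then $Z=e^{\ell(G)}$, where $\ell(y)=\ln(1-q'+q'e^{\sqrt a\,y-a/2})$ is convex. The tangent inequality for $\varphi$ and a change of measure give

$$\mathbb E\varphi(zZ')-\mathbb E\varphi(zZ)\ge z\,\mathbb E\big[(Z'-Z)(\ln zZ)_+\big]=z\big(\mathbb Eg(M')-\mathbb Eg(M)\big),$$

where $g(m)=\mathbb E(\ln z+\ell(m+G))_+$ is convex.

Both shifts have mean $q'\sqrt a$. Since $\sqrt{c/n}\ge\sqrt a$, the shift $M'$ never lies in $(0,\sqrt a)$. Outside that interval, $g$ lies above the line through its values at $0$ and $\sqrt a$. Hence $\mathbb Eg(M')\ge\mathbb Eg(M)$, so $Z\sqsubseteq Z'$. Now apply (O1).

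**Direction.** Let $H(\gamma)=\mathbb E(\Lambda_a-\gamma)_+$, which is the Gaussian profile in either direction. Take $\gamma=e^u\ge1$ and put $\beta=1-\gamma(1-q)\le q$. Expanding the mixture gives, for $W=W_{q,a}$,

$$\delta_W(u)=qH\Big(1+\frac{\gamma-1}q\Big),\qquad\delta_{W^*}(u)=\beta H\Big(1+\frac{\gamma-1}\beta\Big),$$

where the second expression is read as zero if $\beta\le0$. As $H$ is nonincreasing, $J=\delta_W-\delta_{W^*}$ is nonnegative on $[0,\infty)$. This settles $\varepsilon\ge0$.

By (1), $J(-u)=-e^{-u}J(u)$. For $\varepsilon<0$ it follows that

$$I_W(\varepsilon)-I_{W^*}(\varepsilon)=\int_0^\infty J(u)\,du-\int_0^{|\varepsilon|}e^{-u}J(u)\,du\ge0.\qquad∎$$

### B.2 Proof of Theorem 4.2

For a nonincreasing list $r$, padded with zeros, write $R_r=\prod_iW_{q,r_i}$.

**Step 1: Paying one charge.** We use a standard exchange step from majorization theory (see Marshall et al., 2011). Suppose that $(c,\mathbf c')\prec_wr$, where $c$ is one charge and $\mathbf c'$ is a list. Since $c\le r_1$, there is a first index $i$ with $r_i\ge c\ge r_{i+1}$. Form $r'$ by replacing the two entries $r_i,r_{i+1}$ with the single entry $r_i+r_{i+1}-c$. The list $r'$ is nonincreasing and depends only on $r$ and $c$.

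Both $c$ and the new entry lie in $[r_{i+1},r_i]$. Balancing and (O2) give

$$W_{q,c}\,R_{r'}\sqsubseteq R_r.\tag{B.2}$$

Moreover, $\mathbf c'\prec_wr'$. For $k<i$, the first $k$ entries of $r'$ are those of $r$. For $k\ge i$, the $k$ largest entries of $\mathbf c'$ sum to at most $r_1+\dots+r_{k+1}-c=r'_1+\dots+r'_k$.

So every accepted list of charges can be paid in order of arrival. Let $r^{(t)}$ be the list left after paying for step $t$. It is determined before the output of step $t$ is drawn.

**Step 2: One step of the composition.** Fix either direction, and let $W_t$ be the conditional ratio of step $t$ in that direction. By (O1) and the direction inequality, $W_t\sqsubseteq W_{q_t,a_t}$.

If $q_t\ge q$, the rate inequality bounds this by the product of $W_{q,c}$ over the charges $c$ of the step. If $q_t<q$, then $W_{q_t,a_t}=1+\frac{q_t}q(W_{q,a_t}-1)\preceq W_{q,a_t}$ by convexity. In either case, (B.2) and (O2) show that, given the history,

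$$W_t\,R_{r^{(t)}}\sqsubseteq R_{r^{(t-1)}}.\tag{B.3}$$

**Step 3: A supermartingale.** Let $V_r(z)=\mathbb E\varphi(zR_r)$, and let $Z_t=W_1\cdots W_t$ be the ratio of the first $t$ outputs. Fix $z>0$. By (B.3), $V_{r^{(t)}}(zZ_t)$ is a nonnegative supermartingale under the second distribution of the chosen direction. Jensen's inequality gives $V_r\ge\varphi$ for every $r$. Hence

$$\mathbb E\varphi(zZ_T)\le\mathbb EV_{r^{(T)}}(zZ_T)\le V_{r^{(0)}}(z)=\mathbb E\varphi(zR).\qquad∎$$

### B.3 Proof of Proposition 4.4

For part 1, sufficiency is Theorem 4.2. For necessity, note that for $\alpha>1$,

$$q^\alpha e^{\alpha(\alpha-1)b/2}\le\mathbb EW_{q,b}^\alpha\le e^{\alpha(\alpha-1)b/2}.\tag{B.4}$$

Apply (O3) with $g(z)=z^\alpha$, take logarithms, divide by $\alpha^2$ and let $\alpha\to\infty$. This gives $\sum_ta_t\le Ka$.

For part 2, run $K-1$ steps with ratio exactly $W_{q,a}$. Call their realized product $Z'$, and put $u=e^\varepsilon/Z'$. If $(1-q)^2<u<1-q$, finish with two steps of size $a/2$. Otherwise, finish with one step of size $a$. The first case has positive probability, because $Z'$ has support $[(1-q)^{K-1},\infty)$.

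In that case $W_{q,a}>u$ surely, so $\mathbb E(W_{q,a}-u)_+=1-u$. The product of the two half steps is below $u$ with positive probability, so its corresponding expectation exceeds $1-u$. Multiplying by $Z'$ and averaging gives $\delta_Z(\varepsilon)>\delta_R(\varepsilon)$. ∎

## Appendix C. Proofs for the Conversion to $(\varepsilon,\delta)$-DP

### C.1 Proof of Theorem 4.5

Let $U$ be uniform on $[s,s+l]$, so that $\mathbb Ee^U=e^{s+h(l)}$. A profile is a convex function of $e^\varepsilon$. Jensen's inequality and Theorem 4.2 give

$$\delta_Z(s+h(l))\le\frac1l\int_s^{s+l}\delta_Z(u)\,du\le\frac{I_R(s)}l,$$

and likewise for $Z^*$. This proves the guarantee. We also have $h(l)\le\min\{l,\ l/2+l^2/24\}$, where the second bound uses $\sinh(y)/y\le e^{y^2/6}$.

For part 1, take $l=2/\lambda$. Then $I_R(\varepsilon-h(l))\le Ae^{\lambda h(l)}/\lambda$ and $\lambda h(l)\le1+1/(6\lambda)$.

For part 2, put $\lambda=\alpha-1$ and choose $l$ with $l/(1-e^{-l})=\alpha/\lambda$. Let $k(y)=\kappa(y+h(l))/l$ and $y_*=l-h(l)=\ln(\alpha/\lambda)$. Then $k(y_*)=1/\alpha$ and $k'(y_*)=\lambda/\alpha$.

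The function $\kappa$ is log-concave, since $\kappa\kappa''\le(\kappa')^2$ reduces to $(1+y)e^{-y}\le1$. Hence $k(y)\le\alpha^{-1}e^{\lambda(y-y_*)}$ for all $y$. Substitute $y=L-\varepsilon$, where $L$ is the loss of the reference, and use $\mathbb E_Pe^{\lambda L}=\mathbb ER^\alpha$. ∎

### C.2 Proof of Theorem 4.6

We may assume $\eta\le1$. Expectations are under $P$, and $C$ denotes constants depending only on $a_0$. Put $\mu=\sqrt a$ and $s=q\mu$. Let $Y$ have the density $p$ of $(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$. Define

$$\ell(y)=\ln\big(1-q+qe^{\mu y-\mu^2/2}\big),\qquad m=\mathbb E\ell(Y)\ge0,\qquad\xi(y)=\ell(y)-m.$$

The function $\ell$ is increasing and convex, with $\ell(\mu/2)=0$ and $\ell'(\mu/2)=s$. Also $\ell'(y+t)\le e^{\mu t}\ell'(y)$ for $t\ge0$. Thus

$$s(y-\mu/2)\le\ell(y)\le s\,y_+e^{\mu y}.\tag{C.1}$$

It follows that $m\le Cs$ and $\mathbb E|\xi(Y)|^3\le Cs^3$. Since $\ell'\ge s$ on $[\mu/2,\infty)$, we also have $\operatorname{Var}\xi(Y)\ge s^2/C$.

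**Step 1: A Stein kernel bound.** Let $\tau(y)=\ell'(y)v(y)$, where

$$v(y)=\int_0^\infty\xi(y+t)\frac{p(y+t)}{p(y)}\,dt=-\int_0^\infty\xi(y-t)\frac{p(y-t)}{p(y)}\,dt.$$

Integration by parts gives $\mathbb E[\xi\,g(\xi)]=\mathbb E[\tau\,g'(\xi)]$ for $C^1$ functions $g$ with polynomially bounded derivative. We claim that for each $\theta>0$ there is $A=A(\theta,a_0)$ with

$$\tau\le As^2+\theta\,\xi^2.\tag{C.2}$$

For $t\ge0$, each mixture component, and hence $p$, satisfies

$$p(y+t)\le p(y)\,e^{-t(y-\mu)-t^2/2},\qquad p(y-t)\le p(y)\,e^{ty-t^2/2}.$$

For $y\le0$, we have $\ell'(y)\le s$. By (C.1),

$$v(y)\le s\int_0^\infty(C+|y|+t)\,e^{-t|y|-t^2/2}\,dt\le Cs .$$

For $y$ above a constant depending only on $a_0$, (C.1) gives $\xi(y)\ge s$. Then

$$\ell'(y)=\mu\big(1-(1-q)e^{-\ell(y)}\big)\le s+\mu\,\ell(y)\le C\xi(y).$$

So $\xi(y+t)\le\xi(y)(1+Ct)e^{\mu t}$, and $v(y)\le\xi(y)\int_0^\infty(1+Ct)e^{-t(y-2\mu)}dt\le C\xi(y)/y$. Hence $\tau(y)\le\theta\xi(y)^2$ for all $y$ above some $y_1=y_1(\theta,a_0)$.

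On $[0,y_1]$, both $\ell'/s$ and $v/s$ are bounded above in terms of $y_1$ and $a_0$, by (C.1) and the preceding estimates. This proves (C.2).

**Step 2: Mean excess loss.** Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi(Y)$, with kernels $\tau_i$ and sum $\Xi$. Put $x=\varepsilon-Km$, and suppose that $x>0$. Let $U=(\Xi-x)_+=(L-\varepsilon)_+$ and $M_j=\mathbb EU^j$.

For $i\ne j$ we have $\mathbb E[\xi_i\xi_jU]\ge0$. To see this, fix the other variables, write $U=g(\xi_i+\xi_j)$ with $g$ convex, and take independent copies $\xi_i',\xi_j'$. Four times the conditional expectation equals the mean of

$$(\xi_i-\xi_i')(\xi_j-\xi_j')\big[g(\xi_i+\xi_j)-g(\xi_i'+\xi_j)-g(\xi_i+\xi_j')+g(\xi_i'+\xi_j')\big],$$

which is nonnegative by convexity. Thus $\sum_i\mathbb E[\xi_i^2U]\le\mathbb E[\Xi^2U]$. By (C.2),

$$xM_2+M_3=\mathbb E[\Xi\,U^2]=2\sum_i\mathbb E[\tau_iU]\le2AKs^2M_1+2\theta\,(x^2M_1+2xM_2+M_3).$$

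Take $\theta=\eta/8$. Absorbing the last two terms into the left side gives $M_2/M_1\le4AKs^2/x+\eta x/2$. If $x\ge\rho s\sqrt K$, where $\rho^2=8A/\eta$, this is at most $\eta x\le\eta\varepsilon$.

By Cauchy–Schwarz,

$$\delta_R(\varepsilon)=\mathbb E(1-e^{-U})\ge\mathbb E\frac U{1+U}\ge\frac{M_1^2}{M_1+M_2}.$$

Since $I_R(\varepsilon)=M_1-\delta_R(\varepsilon)$, we get $I_R(\varepsilon)/\delta_R(\varepsilon)\le M_2/M_1\le\eta\varepsilon$. Taking $l=\eta\varepsilon$ and using $h(l)\le l$ yields $\bar\delta((1+\eta)\varepsilon)\le I_R(\varepsilon)/l\le\delta_R(\varepsilon)$.

**Step 3: Small $\delta$ forces $x\ge\rho s\sqrt K$.** If $x<\rho s\sqrt K$, then

$$\delta_R(\varepsilon)\ge\big(1-e^{-s\sqrt K}\big)\,P\big(\Xi\ge(\rho+1)s\sqrt K\big).$$

The probability is bounded below by a positive constant depending only on $\rho$ and $a_0$. For $K\ge K_0(\rho,a_0)$, this follows from the Berry–Esseen theorem and the moment bounds after (C.1). For $K<K_0$, use (C.1) on the event that every $\xi_i\ge(\rho+1)s$. The first factor is at least $\frac12\min\{1,s\sqrt K\}$, so a sufficiently small $c$ excludes this case. ∎

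### C.3 Proof of Proposition 4.7

The loss of the reference satisfies $L\le q\sum_{i\le K}e^{\mu Y_i}$, where $\mu=\sqrt a$ and the $Y_i$ are the outputs. So $\mathbb E_PL_+^j=O(q^j)$ for each fixed $j\ge1$. Take $s=l=q^{1-\eta}$. Then $I_R(s)/l\le\mathbb E_PL_+^j/s^j=O(q^{\eta j})$, which is eventually below $\delta$ if $\eta j>3/2$. Thus $\varepsilon=2q^{1-\eta}$ is certified, for every $\eta>0$.

For the lower bound, put $b=\sqrt q$ and $p=qa/2$. Consider the symmetric pair that runs $b$-DP randomized response with probability $p$, and otherwise outputs a null symbol. Its profile at $b/2$ is $p(e^b-e^{b/2})/(1+e^b)\sim aq^{3/2}/8$, which exceeds $\delta$. It remains to show that its Rényi divergences $D_\alpha$ are at most those of $W_{q,a}$, and hence of $R$.

A $b$-DP pair has $\mathbb EZ^\alpha\le e^{\alpha(\alpha-1)b^2/2}$ (Bun and Steinke, 2016). For $\alpha\le1/b$, our pair therefore has $\mathbb EZ^\alpha\le1+p\,\alpha(\alpha-1)b^2$, so $D_\alpha\le\alpha q^2a/2$. This bound is the Rényi divergence of $W_{1,q^2a}$, and $W_{1,q^2a}\sqsubseteq W_{q,a}$ by the rate inequality with $n=1$. So (O3) applies.

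For $\alpha>1/b$, our pair has $D_\alpha\le b$. By (B.4), the divergence of $W_{q,a}$ is at least $a/(2\sqrt q)+2\ln q$, which is larger for small $q$. ∎

## Appendix D. Proof of Theorem 4.8

Fix $\gamma>0$, and for real $j\ge0$ let $V_j(z)=\mathbb E(zR_j-\gamma)_+^3$. Then $V_j''(z)=6\,\mathbb E[R_j^2(zR_j-\gamma)_+]$ is nonnegative, nondecreasing and convex. Write $\mathcal Ag(z)=\mathbb Eg(zW_{q,a})-g(z)$.

**Step 1: Smaller steps.** Tilting the law of $\Lambda_b$ by $\Lambda_b^2$ multiplies the variable by $e^{2b}$, and $\mathbb E\Lambda_b^2=e^b$. So (B.1) gives

$$\mathbb EV_j(zW_{q',a'})-V_j(z)=\frac{(q'z)^2}2\int_0^{a'}e^b\,\Gamma(q',b)\,db,\tag{D.1}$$

where $\Gamma(q',b)=\mathbb EV_j''\big(z(1-q'+q'e^{2b}\Lambda_b)\big)$.

Increasing $b$ multiplies $e^{2b}\Lambda_b$ by an independent factor with mean at least one. By Jensen's inequality, $\Gamma$ is nondecreasing in $b$. It is also convex in $q'$, and $\Gamma(q',b)\ge\Gamma(0,b)$ by Jensen's inequality, so it is nondecreasing in $q'$.

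The right side of (D.1) is $\frac12z^2q'^2(e^{a'}-1)$ times the average of $\Gamma(q',\cdot)$ over $[0,a']$ with weight $e^b$. This average is nondecreasing in $q'$ and $a'$. For $q'\le q$ and $a'\le a$, we conclude that

$$\mathbb EV_j(zW_{q',a'})\le V_j(z)+u\,\mathcal AV_j(z),\qquad u=\frac{q'^2(e^{a'}-1)}{q^2(e^a-1)}.$$

**Step 2: Poissonization.** By (D.1), $\mathcal AV_j$ is a positive mixture of functions $z\mapsto z^2V_j''(zw)$ with $w>0$. Each is a product of nonnegative, nondecreasing convex functions, so $\mathcal AV_j$ is convex. Differentiating the Poisson weights and applying Jensen's inequality gives

$$\frac{d}{du}V_{j+u}(z)=\mathbb E\big[(\mathcal AV_j)(zR_u)\big]\ge\mathcal AV_j(z).$$

Together with Step 1, this yields $\mathbb EV_j(zW_{q',a'})\le V_{j+u}(z)$.

**Step 3: A supermartingale.** In either direction, the conditional ratio satisfies $W_t\sqsubseteq W_{q_t,a_t}$. By (O2) and (O3), the last inequality holds with $W_t$ in place of $W_{q_t,a_t}$.

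Let $u_t$ be the value of $u$ at step $t$, and put $k_t=k-\sum_{i\le t}u_i\ge0$. Then $V_{k_t}(Z_t)$ is a nonnegative supermartingale. Since $V_j(z)\ge(z-\gamma)_+^3$, we obtain $\mathbb E(Z_T-\gamma)_+^3\le V_k(1)$, which is the first claim. The second follows from the pointwise inequality

$$(z-e^\varepsilon)_+\le\frac{4\,(z-\gamma)_+^3}{27\,(e^\varepsilon-\gamma)^2},\qquad\gamma<e^\varepsilon.\qquad∎$$
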